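\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hf}{\mathsf{HF}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Frictionlessness:\\ Velocity Resets versus Friction in Hamiltonian Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frictionless Hamiltonian Descent removes energy only by resetting the velocity to zero. Its worst-case total integration time is known to have the same order as that of the Heavy Ball flow. We ask how it compares with the best friction schedule on each individual problem. For strongly convex quadratics of dimension $d$ and condition number $\kappa$, solved to accuracy $\epsilon$, we show that the largest ratio of the two integration times is
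$\frac12\log\min\{d,\sqrt\kappa,\log(1/\epsilon)\}+O(1)$.
The upper bound converts any friction schedule into resets. The lower bound holds against every smooth nonzero friction, and against Nesterov's friction $3/t$. In the worst case over quadratics with large $\kappa$, and at high accuracy, the Heavy Ball flow is strictly faster than the best reset schedule, but by a factor of at most $5/4$. For non-quadratic strongly convex functions, the ratio can be of order $\sqrt\kappa$ in dimension three.
\end{abstract}

\section{Introduction}

A particle in a potential $f$ must lose energy if it is to settle at the minimizer $x_*$. Most accelerated methods remove this energy by friction. They are modeled by the \emph{damped flow}
\begin{equation}\label{damped}
\ddot x+\gamma(t)\dot x+\nabla f(x)=0,\qquad x(0)=x_1,\quad \dot x(0)=0,\qquad 0\le t\le T.
\end{equation}
We call $\gamma$ a \emph{friction schedule} if it is nonnegative and integrable, or if $\gamma(t)=r/t$ with $r>0$. For an $m$-strongly convex function, $\gamma=2\sqrt m$ gives the Heavy Ball flow \citep{P64}. The choice $\gamma=3/t$ gives the continuous limit of Nesterov's method \citep{SBC16}.

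\citet{W24} studies another way of removing energy, modeled on Hamiltonian Monte Carlo. Let $\hf_\eta(x,v)$ be the state at time $\eta$ of the Hamiltonian Flow $\dot x=v$, $\dot v=-\nabla f(x)$ started from $(x,v)$. Frictionless Hamiltonian Descent (Algorithm~\ref{alg}) alternates this conservative flow with resets of the velocity. We call each iteration a \emph{run}, and the finite list $\{\eta_k\}$ a \emph{reset schedule}. Its cost is the \emph{total integration time} $\sum_k\eta_k$.

\begin{algorithm}[h]
\caption{\textsc{Frictionless-HD} \citep{W24}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a start $x_1\in\R^d$ and run lengths $\eta_1,\dots,\eta_K>0$.
\FOR{$k=1$ to $K$}
\STATE $(x_{k+1},v_{k+1})=\hf_{\eta_k}(x_k,0)$.
\ENDFOR
\STATE \textbf{Output:} $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

Consider the quadratic problem
\begin{equation}\label{quad}
f(x)=\tfrac12(x-x_*)^\top A(x-x_*),\qquad m=\lambda_{\min}(A)>0,\quad L=\lambda_{\max}(A),\quad \kappa=L/m.
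\end{equation}
\citet{W24} shows that Frictionless-HD with Chebyshev integration times matches the worst-case time of the Heavy Ball flow on \eqref{quad}, up to logarithmic factors. This compares one reset schedule with one friction schedule over a class of problems. Here we ask whether resets can do \emph{everything} that friction can do. If some friction schedule solves a given problem in time $T$, how long does Frictionless-HD need on that same problem?

Fix $0<\epsilon\le1/e$. Let $T^{\mathrm F}_\epsilon(A)$ be the infimum of the times $T$ for which some friction schedule gives $\|x(T)-x_*\|_2\le\epsilon\|x_1-x_*\|_2$ for all $x_1$. Let $T^{\mathrm{HD}}_\epsilon(A)$ be the corresponding infimum of the total integration time over reset schedules. Both schedules may depend on $A$. We define the \emph{price of frictionlessness} as
\[
\Pi(d,\kappa,\epsilon):=\sup_A\ \frac{T^{\mathrm{HD}}_\epsilon(A)}{T^{\mathrm F}_\epsilon(A)},
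\]
where $A$ ranges over the positive definite $d\times d$ matrices with condition number at most $\kappa$. All logarithms are natural. Our results are as follows.
\begin{itemize}
\item We determine the price up to an absolute additive constant (Theorem~\ref{thm:price}):
\[
\Pi(d,\kappa,\epsilon)=\tfrac12\log\min\bigl\{d,\ \sqrt\kappa,\ \log(1/\epsilon)\bigr\}+O(1).
\]
The upper bound is constructive and holds separately in each eigendirection (Theorem~\ref{thm:upper}). In particular, giving up friction never costs more than a factor $\frac12\log\log(1/\epsilon)+13$ on any quadratic.
\item The loss is incurred against every smooth nonzero friction, including constant friction. It is also incurred against $r/t$ for every positive rational $r\ne2$ (Theorem~\ref{thm:lower}). The friction $2/t$ is an exception, since resets reproduce it to any precision at no extra cost.
\item When only $m$ and $L$ are known, $\kappa$ is large and $\epsilon\to0$, the best reset schedule takes between $1+\delta$ and $5/4$ times as long as the Heavy Ball flow, for an absolute constant $\delta>0$ (Theorem~\ref{thm:worst}). The two methods therefore have different exponential rates.
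\item The logarithmic bound does not extend beyond quadratics. From a given start, the ratio can be of order $\sqrt\kappa$ for a strongly convex function on $\R^3$, which is the largest possible order up to a logarithm (Theorem~\ref{thm:nonquad}).
\end{itemize}

\noindent\textbf{Further related work.}
Hamiltonian dynamics with state-dependent resets was studied by \citet{TPL19} and \citet{SC20}. \citet{FW25} proved that resets at Poisson times give accelerated rates in expectation for general convex and strongly convex functions. On \eqref{quad}, their expected total integration time is $O(\log(1/\epsilon)/\sqrt m)$. \citet{WSF26} obtained deterministic accelerated rates by averaging along each run. These accelerated guarantees are worst-case bounds that match those of damped flows up to constants. We are not aware of an earlier comparison on individual problems, or of an earlier lower bound that separates all reset schedules from friction.

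The products of cosines that describe Frictionless-HD also describe the rodeo algorithm for quantum state preparation \citep{CLB21}. Its total time is optimized, largely numerically, by \citet{CO23} and \citet{PAH26}. In our normalization, the fit of \citet{CO23} for Gaussian random times gives a typical error of about $e^{-0.71\sqrt m\,T}$ at each frequency. Theorem~\ref{thm:worst} proves $e^{-0.8\sqrt m\,T}$ uniformly in the frequency, for large $T$.

We borrow two ingredients from this literature. The comparison of a cosine with a linear factor (Lemma~\ref{lem:cos}) underlies the Chebyshev integration times of \citet{WW23}. The halving schedule of Lemma~\ref{lem:viete} is Vi\`ete's product, which \citet{CO23} use under the name of super iterations. The facts about entire functions that we use can be found in \citet{Levin96}.

\section{Replacing friction by resets for strongly convex quadratic problems}\label{sec:upper}

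On \eqref{quad}, a run of length $\eta$ multiplies $x-x_*$ by $\cos(\eta\sqrt A)$ \citep{W24}. Hence
\[
x_{K+1}-x_*=\psi(\sqrt A)(x_1-x_*),\qquad\text{where }\ \psi(z):=\prod_{k=1}^K\cos(\eta_kz).
\]
We always write $\psi$ for the product associated with a reset schedule. Appending runs never increases $|\psi|$ on the real line.

A \emph{filter of duration $T$} is an even entire function $\phi$ with $\phi(0)=1$ and $|\phi(z)|\le e^{T|\im z|}$ for all $z\in\C$.

\begin{lemma}\label{lem:filter}
For every friction schedule on $[0,T]$ there is a filter $\phi$ of duration $T$ such that the damped flow on \eqref{quad} satisfies $x(T)-x_*=\phi(\sqrt A)(x_1-x_*)$.
\end{lemma}

\begin{proof}
After diagonalizing $A$, we have $\phi(z)=y(T)$, where
\begin{equation}\label{mode}
\ddot y+\gamma\dot y+z^2y=0,\qquad y(0)=1,\quad\dot y(0)=0.
\end{equation}
Suppose that $\gamma$ is integrable. Picard iteration shows that $y(T)$ is an entire function of $z^2$, and it equals $1$ at $z=0$. Write \eqref{mode} as $\dot y=-zw$, $\dot w=zy-\gamma w$, with $w(0)=0$. Then
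\[
\frac{d}{dt}\bigl(|y|^2+|w|^2\bigr)=-4\im(z)\im(y\bar w)-2\gamma|w|^2\le2|\im z|\bigl(|y|^2+|w|^2\bigr),
\]
so $|y(T)|\le e^{T|\im z|}$. For $\gamma=r/t$, we have
\begin{equation}\label{bessel}
\phi(z)=\Gamma(\alpha+1)\bigl(2/(Tz)\bigr)^{\alpha}J_\alpha(Tz),\qquad\alpha=(r-1)/2.
\end{equation}
By Poisson's integral \citep[Eq.~10.9.4]{DLMF}, this is an average of $\cos(tz)$ over $0\le t\le T$, and hence a filter.
\end{proof}

Filters are closed under convex combinations. They are also closed under products, with the durations added. The results of this section therefore apply to methods that combine friction with resets and averaging as well.

A filter of duration $1$ has order at most $1/2$ as a function of $z^2$. Hadamard's factorization theorem gives
\begin{equation}\label{hadamard}
\phi(z)=\prod_j\Bigl(1-\frac{z^2}{z_j^2}\Bigr),
\end{equation}
where $\pm z_j$ are the zeros of $\phi$, which may be complex. We will spend one run on each zero in a suitable range. The next lemma bounds the cost of doing so.

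\begin{lemma}\label{lem:zeros}
Let $\phi$ be a filter of duration $1$. Then $|z_j|>1$ for all $j$, and for $0<a\le b$,
\[
\sum_{a<|z_j|\le b}\frac{\pi}{2|z_j|}\le\frac12\log\frac ba+2,\qquad\qquad\sum_{|z_j|>b}\frac1{|z_j|^2}\le\frac2b.
\]
\end{lemma}

\begin{proof}
Let $\nu(s)=\#\{j:|z_j|\le s\}$ and $M(R)=\int_0^R\nu(s)\,ds/s$. Jensen's formula gives
\[
2M(R)=\frac1{2\pi}\int_0^{2\pi}\log|\phi(Re^{\ii\theta})|\,d\theta\le\frac1{2\pi}\int_0^{2\pi}R|\sin\theta|\,d\theta=\frac{2R}\pi.
\]
Thus $\nu(R)\le M(eR)\le eR/\pi<R$, and in particular $\nu(1)=0$. Integrating by parts twice, we get
\[
\sum_{a<|z_j|\le b}\frac1{|z_j|}\le\frac{\nu(b)}b+\frac{M(b)}b+\int_a^b\frac{M(s)}{s^2}\,ds\le\frac{e+1}\pi+\frac1\pi\log\frac ba.
\]
This proves the first inequality. The second sum is at most $2\int_b^\infty\nu(s)s^{-3}ds\le2/b$.
\end{proof}

\begin{lemma}[cf.\ \citealp{WW23}]\label{lem:cos}
For all $u\ge0$, we have $|\cos(\pi u/2)|\le|1-u^2|$.
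\end{lemma}

\begin{proof}
For $u\ge\sqrt2$, the right side is at least $1$. For $u<\sqrt2$, all factors after the first in Euler's product $\cos(\pi u/2)=\prod_{k\ge0}\bigl(1-u^2/(2k+1)^2\bigr)$ lie in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:band}
Let $\phi$ be a filter of duration $1$, and let $2\le a\le b$. There is a reset schedule of total integration time at most $\frac12\log(b/a)+8$ with $|\psi|\le|\phi|$ on $[a,b]$. If $a=2$, the inequality holds on $[0,b]$.
\end{lemma}

\begin{proof}
Let $\omega$ lie in the stated interval. We split the factors of \eqref{hadamard} into three groups, and use
$|1-\omega^2/z_j^2|\ge\bigl|1-\omega^2/|z_j|^2\bigr|$ in each.

\emph{Zeros with $|z_j|\le a/2$.} These factors have modulus at least $1$ when $\omega\ge a$. If $a=2$, there are no such zeros. We use no runs for this group.

\emph{Zeros with $a/2<|z_j|\le2b$.} For each of them we use one run of length $\pi/(2|z_j|)$. By Lemma~\ref{lem:cos}, its cosine has modulus at most $|1-\omega^2/z_j^2|$. By Lemma~\ref{lem:zeros}, these runs take time at most $\frac12\log(4b/a)+2$.

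\emph{Zeros with $|z_j|>2b$.} Since $1-u\ge e^{-2u}$ on $[0,1/4]$, Lemma~\ref{lem:zeros} shows that the product of these factors has modulus at least $e^{-2\omega^2/b}$. We use $\lceil4b\rceil$ runs of length $1/b$. Since $0\le\cos u\le e^{-u^2/2}$ on $[0,1]$, the product of their cosines is at most $e^{-2\omega^2/b}$. They take time at most $4.5$.

The claim follows because $\log2+2+4.5<8$.
\end{proof}

High frequencies can be suppressed cheaply, without reference to $\phi$.

\begin{lemma}\label{lem:viete}
For $0<R\le R'$ and an integer $s\ge1$, there is a reset schedule of total integration time at most $5s/R$ with $|\psi|\le e^{-s}$ on $[R,R']$.
\end{lemma}

\begin{proof}
Let $\tau=5/R$, and choose $n\ge1$ with $2^n\ge\tau R'$. The run lengths $\tau/2,\tau/4,\dots,\tau/2^n$ sum to less than $\tau$, and
\begin{equation}\label{viete}
\prod_{k=1}^n\cos\frac{\tau\omega}{2^k}=\frac{\sin(\tau\omega)}{2^n\sin(2^{-n}\tau\omega)}.
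\end{equation}
On $[R,R']$, this has modulus at most $\pi/(2\tau\omega)\le\pi/10<1/e$. Repeat the block $s$ times.
\end{proof}

We can now convert an arbitrary friction schedule into resets.

\begin{theorem}\label{thm:upper}
Let $\phi$ be a filter of duration $T$, let $A$ be as in \eqref{quad}, and let $0<\epsilon\le1/e$. Let $N$ be any one of $d$, $\sqrt\kappa$ and $\log(1/\epsilon)$. There is a reset schedule with
\[
\sum_k\eta_k\le\Bigl(\frac12\log N+13\Bigr)T
\qquad\text{and}\qquad
|\psi(\sqrt\lambda)|\le\max\bigl\{|\phi(\sqrt\lambda)|,\ \epsilon\bigr\}
\]
for every eigenvalue $\lambda$ of $A$. For the choices $N=d$ and $N=\sqrt\kappa$, it satisfies $|\psi(\sqrt\lambda)|\le|\phi(\sqrt\lambda)|$. For the choices $N=\sqrt\kappa$ and $N=\log(1/\epsilon)$, it depends on $A$ only through $m$ and $L$.
\end{theorem}

\begin{proof}
Rescale time so that $T=1$. This replaces $A$ by $T^2A$.

If $N=\sqrt\kappa$, apply Lemma~\ref{lem:band} with $a=\max\{2,\sqrt m\}$ and $b=\max\{2,\sqrt L\}$. Then $b/a\le N$, and $|\psi|\le|\phi|$ on $[\sqrt m,\sqrt L]$.

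In the other two cases, apply Lemma~\ref{lem:band} with $a=2$ and $b=2N$. It remains to treat the eigenvalues with $\sqrt\lambda>2N$, if there are any. If $N=d$, append a run of length $\pi/(2\sqrt\lambda)$ for each of them. This makes $\psi(\sqrt\lambda)=0$ and takes total time at most $\pi/4$. If $N=\log(1/\epsilon)$, append the schedule of Lemma~\ref{lem:viete} with $R=2N$, $R'=\sqrt L$ and $s=\lceil N\rceil\le2N$. It takes time at most $5$.
\end{proof}

Because the comparison holds in each eigendirection, it also holds for each start:
\[
\|x_{K+1}-x_*\|_2^2\le\|x(T)-x_*\|_2^2+\epsilon^2\|x_1-x_*\|_2^2.
\]
The last term can be dropped for the choices $N=d$ and $N=\sqrt\kappa$.

\section{A matching lower bound for every smooth friction}\label{sec:lower}

The construction above uses only the first zero of each cosine, and this can be wasteful. For $\gamma=2/t$, formula \eqref{bessel} reads $\phi(z)=\sin(Tz)/(Tz)$. By \eqref{viete}, the runs $T/2,T/4,\dots$ reproduce this filter in the limit, with total time $T$. The zeros of $\phi$ form an arithmetic progression here, so one run serves many of them.

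We show that every smooth nonzero friction bends the zeros away from an arithmetic progression, enough to prevent such sharing. The next lemma is a classical Sturm--Liouville expansion \citep{LS91}. We derive it to show that the coefficient $\beta$ cannot vanish.

\begin{lemma}\label{lem:asym}
Suppose that $\gamma\ge0$ is $C^\infty$ and not identically zero on $[0,T]$, or that $\gamma=r/t$ with a positive rational $r\ne2$. After a rescaling of time, there are $\beta\ne0$ and an infinite arithmetic progression $\mathcal I$ of positive integers, with difference $\pi/T\ge2$, such that $\phi$ has real zeros
\begin{equation}\label{asym}
\omega_n=n+\frac\beta n+O(n^{-3})\qquad\text{for all large }n\in\mathcal I.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be smooth, and rescale so that $T=\pi/2$. If $y$ solves \eqref{mode} with $z=\omega$, then $u=y\exp(\frac12\int_0^t\gamma)$ solves
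\[
\ddot u+(\omega^2-q)u=0,\qquad u(0)=1,\quad\dot u(0)=\gamma(0)/2,\qquad\text{where } q=\gamma^2/4+\dot\gamma/2.
\]
Define $a_1(t)=\frac12\gamma(0)+\frac12\int_0^tq$ and $a_2(t)=\frac12\int_0^t(\ddot a_1-qa_1)$, and set
\[
\tilde u(t)=\Bigl(1+\frac{a_2(t)}{\omega^2}\Bigr)\cos\omega t+\frac{a_1(t)}\omega\sin\omega t.
\]
Substitution gives $\ddot{\tilde u}+(\omega^2-q)\tilde u=\omega^{-2}(\ddot a_2-qa_2)\cos\omega t$. Moreover, $\tilde u(0)=u(0)$ and $\dot{\tilde u}(0)=\dot u(0)+O(\omega^{-2})$. Variation of constants yields
$\|u-\tilde u\|_\infty\le O(\omega^{-1})\|u-\tilde u\|_\infty+O(\omega^{-3})$,
so $u(T)=\tilde u(T)+O(\omega^{-3})$. Let
\[
\beta:=\frac{a_1(T)}T=\frac1T\Bigl(\frac{\gamma(0)+\gamma(T)}4+\frac18\int_0^T\gamma^2\Bigr)>0.
\]
For odd $n$ and $\omega=n+s$, we obtain, uniformly over $|s|\le2\beta/n$,
\[
(-1)^{(n-1)/2}\,u(T)=T\Bigl(\frac\beta n-s\Bigr)+O(n^{-3}).
\]
The intermediate value theorem gives \eqref{asym}, with $\mathcal I$ the set of positive odd integers.

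Now let $\gamma=r/t$. By McMahon's expansion \citep[Eq.~10.21.19]{DLMF}, the $k$th positive zero of $J_\alpha$ is
\[
t_k-\frac{r(r-2)}{8t_k}+O(k^{-3}),\qquad\text{where } t_k=\Bigl(k+\frac{r-2}4\Bigr)\pi.
\]
Choose an integer $Q\ge2$ such that $Q(r-2)/4$ is an integer, and rescale so that $T=\pi/Q$. Then \eqref{asym} holds with $n=t_k/T$ and $\beta=-r(r-2)/(8T^2)$.
\end{proof}

For the next two lemmas, fix zeros as in \eqref{asym}. Constants may depend on this sequence but on nothing else. Let $n_0\ge4$ be a sufficiently large constant. In particular, for $n\ge n_0$ we have $|\omega_n-n|\le1/10$, so consecutive zeros differ by at least $1$. For $J\ge n_0$, define
\[
\mathcal I_J=\mathcal I\cap[n_0,J],\qquad Z=\tfrac\pi2+\pi\mathbb Z,\qquad h(t)=-\log|\cos t|\in[0,\infty].
\]
We say that a run of length $\eta$ \emph{hits} $n\in\mathcal I_J$ if $\dist(\eta\omega_n,Z)\le J^{-4}$.

Hitting $n$ alone costs about $\pi/(2n)$. The next lemma shows that hitting several indices with one run saves almost nothing. The argument is in the spirit of Jarn\'ik's bound for lattice points on a convex curve \citep{J26}.

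\begin{lemma}\label{lem:hit}
If a run of length $\eta$ hits $n_1<n_2<\dots<n_s$, then
\[
\eta n_1\ge1,\qquad\frac\pi{2n_1}\le\eta\Bigl(1+\frac1{n_1}\Bigr),\qquad\sum_{i=2}^s\frac\pi{2n_i}\le\frac{4|\beta|\eta}{n_1}.
\]
\end{lemma}

\begin{proof}
If the run hits $n$, then $|\eta\omega_n-p\pi/2|\le J^{-4}$ for some odd $p\ge1$. This implies $\eta n\ge1$, and hence $J^{-4}\le n^{-4}\le\eta n^{-3}$. Dividing by $n$ and using \eqref{asym}, we get
\begin{equation}\label{ratio}
\frac\pi2\cdot\frac pn=\eta\Bigl(1+\frac\beta{n^2}+O(n^{-4})\Bigr).
\end{equation}
Since $p\ge1$ and $n_0$ is large, the second inequality follows.

Suppose that the run also hits $n'>n$, with odd integer $p'$. Since $n'\ge n+2$, we have $n^{-2}-n'^{-2}\ge n^{-3}$, which dominates the error terms in \eqref{ratio}. Subtracting the two instances of \eqref{ratio} gives
\[
0<\frac\pi2\Bigl|\frac pn-\frac{p'}{n'}\Bigr|\le2|\beta|\eta\Bigl(\frac1{n^2}-\frac1{n'^2}\Bigr)\le\frac{4|\beta|\eta}n\Bigl(\frac1n-\frac1{n'}\Bigr).
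\]
The two fractions are distinct, so they differ by at least $1/(nn')$. Hence $\frac\pi{2n'}\le4|\beta|\eta\bigl(\frac1n-\frac1{n'}\bigr)$. Summing over the pairs $(n,n')=(n_{i-1},n_i)$ proves the third inequality.
\end{proof}

We next bound the effect of a run on the indices that it misses.

\begin{lemma}\label{lem:miss}
There is a constant $C_1$ such that, for all $\eta>0$ and $J\ge n_0$,
\[
\sum_{n\in\mathcal I_J\text{ not hit}}\frac{h(\eta\omega_n)}n\le C_1\min\bigl\{\eta J,\sqrt{\eta J}\bigr\}.
\]
\end{lemma}

\begin{proof}
We have $h(t)\le\log\frac\pi{2\dist(t,Z)}$. In particular, $h(\eta\omega_n)\le5\log J$ if $n$ is not hit. If $\eta\ge1/\log J$, then $\eta J\ge1$, and the sum is $O(\log^2J)=O(\sqrt{J/\log J})=O(\sqrt{\eta J})$.

Now let $\eta<1/\log J$. The points $t_n=\eta\omega_n$ lie in $[\eta,2\eta J]$, are at least $\eta$ apart, and satisfy $1/n\le2\eta/t_n$. At most $\min\{J,1/\eta\}$ of them lie in $(0,1)$, where $h(t)\le t^2$. These contribute at most $2\min\{\eta J,1\}$.

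Consider an interval $[l,l+1)$, where $l$ is an integer with $1\le l\le2\eta J$. On it, $\dist(\cdot,Z)$ has slope $\pm1$ and at most one turning point. So for each integer $i\ge0$, at most two of the points $t_n$ in this interval have $\dist(t_n,Z)\in[i\eta,(i+1)\eta)$. The sum of $h(t_n)$ over the points in this interval that are not hit is therefore at most
\[
10\log J+2\sum_{1\le i\le\pi/(2\eta)}\log\frac\pi{2i\eta}\le\frac{10+\pi}\eta.
\]
Since $1/n\le2\eta/l$, the interval contributes at most $27/l$. We conclude by using $\sum_{1\le l\le X}1/l\le\min\{X,2\sqrt X\}$ with $X=2\eta J$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma$ be a friction schedule on $[0,T]$ as in Lemma~\ref{lem:asym}. There is a constant $C$, depending only on this schedule, such that for every $N\ge1$ there is a diagonal matrix $A\succ0$ with $d\le N$ and $\sqrt\kappa\le N$ for which the following hold.
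\begin{enumerate}
\item[(a)] The damped flow satisfies $x(T)=x_*$ from every start.
\item[(b)] From the start $x_1=x_*+(1,\dots,1)^\top$, every reset schedule that achieves $\|x_{K+1}-x_*\|_2\le e^{-N}\|x_1-x_*\|_2$ has
\[
\sum_k\eta_k\ge\Bigl(\frac12\log N-C\Bigr)T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The statement is invariant under rescaling of time, so we use the scale of Lemma~\ref{lem:asym}. For bounded $N$, take the $1\times1$ matrix $(\omega_n^2)$ for one fixed $n$, and enlarge $C$. We may thus assume that $N$ is large.

Let $B=\pi C_1/2$, $J=N/(B+1)$ and $A=\mathrm{Diag}(\omega_n^2:n\in\mathcal I_J)$. Then $d\le J$ and $\sqrt\kappa\le J$. Part (a) holds because $\phi(\omega_n)=0$. A reset schedule as in (b) satisfies $|\psi(\omega_n)|\le\sqrt J\,e^{-N}\le e^{-BJ}$, and hence
\begin{equation}\label{cover}
\sum_k\min\Bigl\{1,\frac{h(\eta_k\omega_n)}{BJ}\Bigr\}\ge1\qquad\text{for every }n\in\mathcal I_J.
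\end{equation}
We will take a weighted sum of these constraints. Let $D=\max\{n_0,1+4|\beta|\}$, and define
\[
\theta_n=1-\frac Dn-\sqrt{\frac nJ},\qquad\qquad\mathcal I^+=\{n\in\mathcal I:\theta_n>0\}\subseteq\mathcal I_J.
\]
We claim that
\begin{equation}\label{dual}
\sum_{n\in\mathcal I^+}\frac{\pi\theta_n}{2n}\min\Bigl\{1,\frac{h(\eta\omega_n)}{BJ}\Bigr\}\le\eta\qquad\text{for every }\eta>0.
\end{equation}
By Lemma~\ref{lem:miss}, the indices that are not hit contribute at most $\eta\min\{1,(\eta J)^{-1/2}\}$. This proves \eqref{dual} if no index of $\mathcal I^+$ is hit. Otherwise, let $n_1$ be the smallest index of $\mathcal I^+$ that is hit. Since $\eta n_1\ge1$, the indices that are not hit contribute at most $\eta\sqrt{n_1/J}$. By Lemma~\ref{lem:hit}, those that are hit contribute at most
\[
\theta_{n_1}\eta\Bigl(1+\frac1{n_1}\Bigr)+\frac{4|\beta|\eta}{n_1}\le\eta\Bigl(\theta_{n_1}+\frac D{n_1}\Bigr)=\eta\Bigl(1-\sqrt{\frac{n_1}J}\Bigr).
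\]
Adding the two contributions gives \eqref{dual}.

Finally, sum \eqref{dual} over the runs and apply \eqref{cover}:
\[
\sum_k\eta_k\ge\sum_{n\in\mathcal I^+}\frac{\pi\theta_n}{2n}\ge\frac\pi2\sum_{n\in\mathcal I,\ n\le J}\Bigl(\frac1n-\frac D{n^2}-\frac1{\sqrt{nJ}}\Bigr)=\frac T2\log J-O(1).
\]
The last step uses that $\mathcal I$ has difference $\pi/T$. Since $\log J=\log N-O(1)$, this proves (b).
\end{proof}

Part (b) constrains every successful schedule from one fixed start. It therefore applies to randomized and state-dependent reset rules as well. Combining the two theorems gives our main result.

\begin{theorem}\label{thm:price}
There is an absolute constant $C$ such that, for all $d\ge1$, $\kappa\ge1$ and $0<\epsilon\le1/e$,
\[
\frac12\log N-C\le\Pi(d,\kappa,\epsilon)\le\frac12\log N+13,\qquad\text{where }N=\min\bigl\{d,\sqrt\kappa,\log(1/\epsilon)\bigr\}.
\]
\end{theorem}

\begin{proof}
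A friction schedule reaches accuracy $\epsilon$ from every start if and only if $|\phi(\sqrt\lambda)|\le\epsilon$ for every eigenvalue $\lambda$ of $A$. The same holds for a reset schedule and $\psi$. So the upper bound follows from Lemma~\ref{lem:filter} and Theorem~\ref{thm:upper}.

For the lower bound, apply Theorem~\ref{thm:lower} with $\gamma\equiv1$ and $T=\pi/2$. Since $\epsilon\le e^{-N}$, its matrix has $T^{\mathrm F}_\epsilon(A)\le T$ and $T^{\mathrm{HD}}_\epsilon(A)\ge(\frac12\log N-C)T$. Repeating an eigenvalue brings the dimension up to $d$ and changes neither time.
\end{proof}

\section{Worst-case comparison with the Heavy Ball flow}\label{sec:worst}

The matrices in Theorem~\ref{thm:lower} are tuned to the friction. We now return to the setting of \citet{W24}, where one schedule must serve every spectrum in $[m,L]$. As shown there, the worst-case error factor of the Heavy Ball flow is $(1+\sqrt m\,T)e^{-\sqrt m\,T}$. It thus needs time $(1+o(1))\log(1/\epsilon)/\sqrt m$ as $\epsilon\to0$.

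Our reset schedule combines two uniform grids of run lengths. The next lemma controls their average effect.

\begin{lemma}\label{lem:clausen}
Let $\mu(y)=\frac1y\int_0^y\log|2\cos(t/2)|\,dt$. Then $5\mu(\pi\omega)+\mu(\pi\omega/2)\le\log2$ for all $\omega\ge1$.
\end{lemma}

\begin{proof}
Let $G(y)=y\mu(y)$. The integrand is even, $2\pi$-periodic and at most $\log2$. On $[0,\pi]$ it is decreasing, vanishes at $2\pi/3$ and has integral zero. Hence $G$ is $2\pi$-periodic and is nonpositive on $[\pi,2\pi]$. Its maximum is
\[
G(2\pi/3)=-\int_0^{\pi/3}\log\bigl(2\sin(s/2)\bigr)\,ds\le-\int_0^{\pi/3}\log(3s/\pi)\,ds=\frac\pi3.
\]
There are three ranges of $\omega$.
\begin{itemize}
\item If $1\le\omega\le2$, then $\mu(\pi\omega)\le0$ and $\mu(\pi\omega/2)\le\log2$.
\item If $2\le\omega\le4$, then $\mu(\pi\omega/2)\le0$. For $\omega\le5/2$, we use $G(2\pi)=0$ to get $5\mu(\pi\omega)\le5(1-2/\omega)\log2\le\log2$. For $\omega\ge5/2$, we have $5\mu(\pi\omega)\le5/(3\omega)\le2/3<\log2$.
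\item If $\omega\ge4$, the left side is at most $7/(3\omega)\le7/12<\log2$.\qedhere
\end{itemize}
\end{proof}

The obstruction to matching the Heavy Ball rate is arithmetic. That rate would force the zeros of $\psi$ to crowd just above $\sqrt m$ and nowhere else. But if $\omega$ is a zero of a product of cosines, then so is $3\omega$. The next lemma makes the first of these statements precise.

Let $\Omega=\C\setminus\{\omega\in\R:|\omega|\ge1\}$ and $g(z)=\re\sqrt{1-z^2}$, with the principal square root. The function $g$ is continuous on $\C$, harmonic on $\Omega$ and zero off $\Omega$. It satisfies $g(z)\ge|\im z|$, because
$2g(z)^2=|1-z^2|+1-\re(z^2)\ge|z|^2-\re(z^2)=2(\im z)^2$.

\begin{lemma}\label{lem:rigid}
Let $\psi_j$ come from reset schedules with total integration times $T_j>0$, and let $u_j=T_j^{-1}\log|\psi_j|$. Suppose that $u_j\le-(1-\delta_j)$ on $[1,R_j]$, where $0<\delta_j\to0$ and $R_j\to\infty$. Then $u_j\to g-1$ locally uniformly in the open upper half-plane, together with all derivatives.
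\end{lemma}

\begin{proof}
Let $\tau_j=e/R_j$ and $\tilde u_j(z)=u_j(z)+\log|\sin(\tau_jz)/(\tau_jz)|$. This function is subharmonic on $\C$, harmonic off the real line, and at most $(1+\tau_j)|\im z|$. Both summands are even and nonpositive on $\R$, and the second is at most $-1$ for $|\omega|\ge R_j$. Hence $\tilde u_j\le-(1-\delta_j)$ on $\C\setminus\Omega$.

It follows that
\[
w_j:=(1+\tau_j)g-(1-\delta_j)-\tilde u_j
\]
is superharmonic and bounded below on $\Omega$, and has nonnegative lower limit at every finite boundary point. The extended maximum principle \citep[Theorem~3.6.9]{R95} allows us to ignore the single boundary point $\infty$. Thus $w_j\ge0$ on $\Omega$.

In the upper half-plane, $w_j$ is a nonnegative harmonic function. Harnack's inequality gives $w_j(\ii)\le w_j(\ii y)/y$ for $0<y\le1$. Since $\tilde u_j(\ii y)\ge0$, we obtain
\[
\limsup_{j\to\infty}w_j(\ii)\le\frac{\sqrt{1+y^2}-1}y\le\frac y2.
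\]
Letting $y\to0$ shows that $w_j(\ii)\to0$. By Harnack's inequality again, $w_j\to0$ locally uniformly. Also $\tilde u_j-u_j\to0$ locally uniformly, so $u_j\to g-1$. The derivatives converge because these functions are harmonic.
\end{proof}

\begin{theorem}\label{thm:worst}
There are absolute constants $\epsilon_0,\delta,\kappa_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $0<m\le L$ and $0<\epsilon\le\epsilon_0$, there is a reset schedule of total integration time at most $\frac54\log(1/\epsilon)/\sqrt m$ with $|\psi|\le\epsilon$ on $[\sqrt m,\sqrt L]$.
\item[(b)] If $L/m\ge\kappa_0$, then every reset schedule of total integration time $T$ satisfies
\[
\max_{\omega\in[\sqrt m,\sqrt L]}|\psi(\omega)|\ge e^{-(1-\delta)\sqrt m\,T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale time so that $m=1$.

(a) Let $R=10^4$. For an integer $n\ge1$, let $\psi_n$ come from the $6n$ run lengths
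\[
\frac\pi2\cdot\frac{k-1/2}{5n}\quad(1\le k\le5n)\qquad\text{and}\qquad\frac\pi4\cdot\frac{k-1/2}n\quad(1\le k\le n).
\]
Their sum is $11\pi n/8$. The averages of $\log|\cos(\eta\omega)|$ over $\eta\in[0,\pi/2]$ and over $\eta\in[0,\pi/4]$ are $\mu(\pi\omega)-\log2$ and $\mu(\pi\omega/2)-\log2$, respectively.

Bound $\log|\cos|$ from above by the continuous function $\max\{\log|\cos|,-H\}$. For fixed $H$, the resulting Riemann sums converge uniformly in $\omega\in[1,R]$ as $n\to\infty$. As $H\to\infty$, their limits decrease to the two averages above, and do so uniformly by Dini's theorem. Lemma~\ref{lem:clausen} now gives
\[
\limsup_{n\to\infty}\ \frac1n\max_{\omega\in[1,R]}\log|\psi_n(\omega)|\le\log2-6\log2=-5\log2.
\]
Accuracy $\epsilon$ on $[1,R]$ therefore takes time at most $\bigl(\frac{11\pi}{40\log2}+o(1)\bigr)\log(1/\epsilon)$, and $\frac{11\pi}{40\log2}<1.247$. If $\sqrt L>R$, Lemma~\ref{lem:viete} handles $[R,\sqrt L]$ in additional time at most $0.001\log(1/\epsilon)$. Neither bound depends on $L$.

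(b) If no such $\delta$ and $\kappa_0$ exist, there is a sequence of schedules as in Lemma~\ref{lem:rigid}. Let $\partial_y$ denote the derivative in the imaginary direction. In the upper half-plane, $\partial_y\log|\cos(\eta z)|=\eta\im\tan(\eta z)$, and $\im\tan$ is positive. The identity
\[
3\tan3\zeta=\tan\zeta+\tan(\zeta+\pi/3)+\tan(\zeta-\pi/3)
\]
then shows that $3(\partial_yu_j)(3z)\ge(\partial_yu_j)(z)$. By Lemma~\ref{lem:rigid}, $g$ satisfies the same inequality. As $z$ tends to a real point $\omega>1$ from above, $(\partial_yg)(z)$ tends to $\omega/\sqrt{\omega^2-1}$. Hence
\[
\frac{9\omega}{\sqrt{9\omega^2-1}}\ge\frac\omega{\sqrt{\omega^2-1}}\qquad\text{for all }\omega>1.
\]
This is false for $\omega$ close to $1$.
\end{proof}

\section{Beyond quadratic problems}\label{sec:nonquad}

On a quadratic, Theorem~\ref{thm:upper} shows that resets match friction from any given start with a slowdown of at most $\frac14\log\kappa+13$. For other strongly convex functions the slowdown can be exponentially larger. In the example below, friction launches three coordinates across a nearly flat region, with relative speeds that resets cannot produce.

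\begin{theorem}\label{thm:nonquad}
There are constants $c,T>0$ and $\epsilon_1\in(0,1)$, and a smooth friction schedule on $[0,T]$, with the following property. For every sufficiently large $\kappa$, there are a $(3/\kappa)$-strongly convex function $f:\R^3\to\R$ with $3$-Lipschitz gradient and a start $x_1$ such that
$\|x(T)-x_*\|_2\le\epsilon_1\|x_1-x_*\|_2$,
while every reset schedule that reaches this accuracy from $x_1$ has total integration time at least $c\sqrt\kappa$.
\end{theorem}

\begin{proof}
For $i=1,2,3$, let $\omega_i=\sqrt i$ and $x_1[i]=-1/\omega_i$. Given $\ell\in(0,\infty)^3$ and $0\le m<1$, define
\[
f(x)=\sum_{i=1}^3f_i(x[i]),\qquad\text{where } f_i'(s)=\min\bigl\{\omega_i^2s,\ m(s-\ell_i)\bigr\}.
\]
The derivative $f_i'$ has a kink at $-\xi_i$, where $\xi_i=m\ell_i/(\omega_i^2-m)$. Its slope is $\omega_i^2$ to the left of the kink and $m$ to the right. For $m=3/\kappa$, the function $f$ belongs to the stated class and $x_*=\ell$.

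\emph{The friction and the target.} First let $m=0$, so that $\nabla f$ does not depend on $\ell$. Without friction, coordinate $i$ passes through $0$ at time $\pi/(2\omega_i)$ with speed $1$. Fix a smooth nonzero $\gamma\ge0$ supported in $(\pi/(2\sqrt2),\pi/2)$, and let $\rho=\exp(-\int\gamma)$. Coordinates $2$ and $3$ have passed $0$ before the friction starts, so their final velocity is $\rho$.

For coordinate $1$, with position $s$, let $E=\dot s^2+\min\{s,0\}^2$. Then $\dot E=-2\gamma\dot s^2\ge-2\gamma E$. The inequality is strict on a set of positive measure, because $s<0$ when the friction starts. So coordinate $1$ eventually moves with a constant velocity $\rho'>\rho$.

Set $\ell=x(T)$ and $\ell_{\min}=\min_i\ell_i$. As $T\to\infty$, we have $\ell/T\to(\rho',\rho,\rho)$. We can therefore fix $T$ so that
\begin{equation}\label{target}
\ell_{\min}>\pi\qquad\text{and}\qquad\frac{\ell_1\ell_3}{\ell_2^2}>\Bigl(1-\frac\pi{2\ell_{\min}}\Bigr)^{-2}.
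\end{equation}
Now keep $T$ and $\ell$ fixed and take $m>0$. By continuous dependence on $m$, the damped flow satisfies $x(T)\to\ell$ as $m\to0$.

It remains to find $c_0\in(0,1)$ such that, for $0<m\le c_0$, no reset schedule of total time $S\le c_0/\sqrt m$ ends within distance $c_0$ of $\ell$. We can then take $\epsilon_1=c_0/\|x_1-\ell\|_2$. Suppose that there is no such $c_0$. Then there is a sequence of instances and schedules with $m\to0$, $\sqrt m\,S\to0$ and $x_{K+1}\to\ell$. All limits below are taken along this sequence.

\emph{Before a kink is reached.} Let $k$ be the first run in which some coordinate reaches its kink. All earlier runs satisfy $\omega_i\eta_j<\pi/2$, and
\[
x_k[i]=-P_i/\omega_i,\qquad\text{where } P_i=\prod_{j<k}\cos(\omega_i\eta_j)\in(0,1].
\]
By Euler's product, $\lambda\mapsto\log\cos(\eta_j\sqrt\lambda)$ is concave on $[1,3]$. Hence $P_1P_3\le P_2^2$.

\emph{After a kink is reached.} If run $k$ lasts long enough, coordinate $i$ reaches its kink at a time $\tau_i\le\pi/2$, with speed $w_i=(P_i^2-\omega_i^2\xi_i^2)^{1/2}\le1$. A time $t$ later in the same run, its position is
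\begin{equation}\label{coast}
\ell_i-(\ell_i+\xi_i)\cos(\sqrt m\,t)+\frac{w_i\sin(\sqrt m\,t)}{\sqrt m}=(1+o(1))\,w_it+o(1).
\end{equation}
Here $\sqrt m\,t<\pi/2$, so the coordinate stays to the right of the kink. Each later run multiplies its distance from $\ell_i$ by $\cos(\sqrt m\,\eta_j)$. The product of these factors is at least $1-mS^2/2$, which tends to $1$. So a coordinate that reaches its kink in run $k$ must end that run at $\ell_i+o(1)$.

At least one coordinate reaches its kink in run $k$, so \eqref{coast} gives $\eta_k\ge\ell_{\min}-o(1)>\pi/2$. Hence all three coordinates do, and $w_i(\eta_k-\tau_i)\to\ell_i$ for each $i$. In particular $w_i/\sqrt m\to\infty$. Since $\xi_i=O(m)$, this implies $w_i/P_i\to1$. We conclude that
\[
\frac{\ell_1\ell_3}{\ell_2^2}=\lim\frac{P_1P_3}{P_2^2}\cdot\frac{(\eta_k-\tau_1)(\eta_k-\tau_3)}{(\eta_k-\tau_2)^2}\le\Bigl(1-\frac\pi{2\ell_{\min}}\Bigr)^{-2},
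\]
which contradicts \eqref{target}.
\end{proof}

The order $\sqrt\kappa$ is optimal up to a logarithm. Let $f$ be $m$-strongly convex with $L$-Lipschitz gradient. A damped flow has speed at most $\sqrt{2(f(x_1)-f(x_*))}\le\sqrt L\,\|x_1-x_*\|_2$, so it needs time at least $(1-\epsilon)/\sqrt L$. On the other hand, Theorem~2 of \citet{FW25} states that resets at Poisson rate $\sqrt{16m/5}$ give, at total integration time $t$, an expected objective gap of at most
$e^{-\sqrt{m/5}\,t}\bigl(f(x_1)-f(x_*)+\frac m{10}\|x_1-x_*\|_2^2\bigr)$.
Hence some reset schedule succeeds in time $O(\log(\kappa/\epsilon)/\sqrt m)$. For $\epsilon\le1/e$, the ratio of the two times is therefore always $O(\sqrt\kappa\log(\kappa/\epsilon))$.

\section{Conclusion}

On strongly convex quadratics, velocity resets can replace any friction schedule with a slowdown of $\frac12\log\min\{d,\sqrt\kappa,\log(1/\epsilon)\}+O(1)$, and this is sharp up to the additive constant. In the worst case over ill-conditioned quadratics, friction keeps a strict advantage in the exponential rate, but by a factor of at most $5/4$. Outside quadratics its advantage can be of order $\sqrt\kappa$.

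Two questions remain open. First, we have not determined the exact worst-case constant, and the proof of Theorem~\ref{thm:worst} gives no numerical value for $\delta$. Second, all of our results concern exact flows and their total integration time. It would be useful to know whether the same price holds for the number of gradient evaluations when the Hamiltonian Flow is replaced by the leapfrog integrator.

\end{document}
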